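# A rank-times-sparsity barrier for Gaussian compression in robust PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** In compressed robust PCA, an $n\times d$ matrix $L^\star+S^\star$ is observed through $Y=(L^\star+S^\star)C$ for a random $d\times m$ matrix $C$. Here $L^\star$ has rank at most $r$ and entries bounded by $\alpha_0$, and $S^\star$ has at most $s$ nonzeros per row. Ha and Barber proved an error bound that grows linearly in $d/m$. We study how far it can be improved for the principal subspace of $L^\star$. Suppose that $C$ is rotation invariant, $n\ge2r$, and $d$ exceeds a fixed polynomial in $rs$. If $m<(r+1)(s+1)$, we prove that the worst-case squared error of every estimator grows at least linearly in $d$, even without noise. The threshold is exact: at $m=(r+1)(s+1)$, an error bound free of $d$ is attainable. Below the threshold, and for $m\gtrsim(r+s)\log(nd)$, the noiseless minimax error is $\alpha_0^2nd(s/m)^2$ up to logarithmic factors. We then show that the barrier is caused by the compression scheme. If columns are discarded at random before Gaussian compression, then $m=O(r+\log n)$ gives a noiseless error bound free of $d$, for every $s$. Our upper bounds use estimators that we do not claim are computationally efficient.

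## 1 Introduction

Robust principal component analysis looks for the low-rank part of a matrix in which a few entries are grossly corrupted [6, 7]. When each row must be compressed before it is stored or sent, the analyst sees only a random projection of the matrix. Ha and Barber [13] showed that a convex program can still estimate the sparse component and the compressed low-rank component $P^\star=L^\star C$. Their bound carries the compression ratio $d/m$ even when there is no noise.

One reason to estimate $P^\star$ is that its column span gives the principal subspace of $L^\star$. How well can that subspace be estimated, and is a Gaussian or orthogonal projection a good way to compress for it? The table summarizes our answers in the noiseless case. The lower bound assumes $n\ge 2r$ and $d\ge(4rs)^c$.

| Compression | Dimension | Squared error, in units of $\alpha_0^2n$ | Source |
|---|---|---|---|
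| Rotation invariant | $m\gtrsim r+s\log(nd)$ | $\lesssim d(s/m)\log(nd)$ | [13] |
| Rotation invariant | $s\log d\le m<(r+1)(s+1)$ | $\gtrsim d(s/m)^2\log d$ | Theorem 1 |
| Rotation invariant | $m\gtrsim(r+s)\log(nd)$ | $\lesssim rs+d(s/m)^2\log^3(nd)$ | Theorem 2 |
| Rotation invariant | $m\ge(r+1)(s+1)$ | $\le4rs$ | Proposition 1 |
| Thinned Gaussian | $m\gtrsim r+\log n$ | $\lesssim rs\log n$ | Theorem 3 |

The lower bound is our main result. It says that a Gaussian projection needs the *product* of rank and sparsity before the dependence on $d$ disappears. A linear relation among $r+1$ rows of $L^\star$ is disturbed by up to $(r+1)s$ corruptions, and compression spreads these over all $m$ coordinates. We show that they can then imitate an extra dense component. Discarding columns before compression removes most of the corruptions, which is why it helps.

## 2 Problem and method

Fix $n,d\ge2$, $1\le r,s\le d$ and $m\le d$. Let $\mathcal C$ be the class of pairs of $n\times d$ matrices with
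$$\operatorname{rank}(L^\star)\le r,\qquad \|L^\star\|_\infty\le\alpha_0,\qquad \max_i\|S^\star_{i*}\|_0\le s .$$
The pair is fixed before $C$ is drawn. We observe $C$ and, unless stated otherwise,
$$Y=(L^\star+S^\star)C. \tag{1}$$
An estimator returns a subspace $\hat U\subset\mathbb R^n$ of dimension at most $r$. Its error is the part of $L^\star$ that it misses:
$$\operatorname{Err}(\hat U)=\|\mathcal P^\perp_{\hat U}L^\star\|_F^2 .$$

**Compression models.** We call $C$ *rotation invariant* if it has rank $m$ almost surely and $OC$ has the law of $C$ for every orthogonal $O$. This includes both models of [13]. For such $C$, the matrix $C(C^\top C)^{-1/2}$ is uniformly distributed and independent of $C^\top C$. The analyst can therefore convert any such model into any other, by multiplying $C$ and $Y$ on the right by an invertible matrix. We always convert to the Gaussian model, with i.i.d. $N(0,1/m)$ entries unless stated otherwise.

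The *thinned Gaussian* model with rate $\rho$ is $C=\rho^{-1/2}D_\Omega G$. Here $G$ has i.i.d. $N(0,1/m)$ entries, $\Omega$ contains each $j\in[d]$ independently with probability $\rho$, and $D_\Omega$ is the coordinate projection onto $\Omega$.

**Estimators.** We use two kinds of exact fit. Any fit may be chosen, and we return $\{0\}$ if none exists.

* A *constrained fit* is a pair with $Y=\hat P+\hat SC$, $\operatorname{rank}(\hat P)\le r$, $\max_i\|\hat S_{i*}\|_0\le s$, and $\|\hat PC^\top\|_\infty\le\alpha:=5\alpha_0\sqrt{d\log(nd)/m}$. The last constraint comes from [13]. We return the column span of $\hat P$.
* A *basis fit with budgets* $(t,t')$ consists of a set $I$ of at most $r$ rows and matrices $A,\hat S$ with $Y-\hat SC=A(Y-\hat SC)_{I*}$. The matrix $\hat S$ must have at most $t$ nonzeros in each row, and at most $t'$ in total in the rows $I$. We return the column span of $A$.

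### 2.1 Related work

For $m\gtrsim s\log(nd)$ and no noise, Theorem 2 of [13] gives $\|\hat P-P^\star\|_F^2\lesssim\alpha_0^2(d/m)sn\log(nd)$. The top $r$ left singular vectors of that estimate span a subspace with $\|\mathcal P_{\hat U}^\perp P^\star\|_F\le2\|\hat P-P^\star\|_F$. If $m\gtrsim r$, then with high probability $C$ preserves norms on the row space of $L^\star$ up to a constant. This gives the first row of the table.

Agarwal, Negahban and Wainwright [1] analyze decomposition under an entrywise bound on $L^\star$, with minimax lower bounds for uncompressed data. Mardani, Mateos and Giannakis [16] and Wright et al. [22] prove exact recovery from compressed data under incoherence assumptions. Liu et al. [15] study subspace recovery from (1) with a nonconvex method, and point to the separate requirements $m\ge r$ and $m\gtrsim s$. Column sampling has been used for robust PCA under incoherence, for example by Rahmani and Atia [18].

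Epperly and Webber [12] prove that rotation-invariant embeddings are minimax optimal for the randomized SVD. In our problem they are suboptimal by an unbounded factor.

Our lower bound draws on the non-uniqueness of factor models [2], on hiding a sparse signal in an unknown noise level [21], and on soft covering for multiple-access channels [9, 19].

## 3 Theoretical results

Throughout, $c,c',c''$ are positive universal constants whose values may differ between statements.

### 3.1 Lower bound for rotation-invariant compression

**Theorem 1.** *There are universal constants $c,c'$ with the following property. Let $C$ be rotation invariant, and suppose*
$$n\ge2r,\qquad d\ge(4rs)^c,\qquad m<(r+1)(s+1).$$
*For every estimator, possibly randomized, there is a pair in $\mathcal C$ for which, with probability at least $0.4$,*
$$\operatorname{Err}(\hat U)\ge c'\alpha_0^2nd\cdot\min\Big\{1,\frac sm\Big\}\cdot\min\Big\{1,\frac{s\log d}m\Big\}.$$

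The range of $m$ cannot be extended even by one.

**Proposition 1.** *If $C$ is rotation invariant and $m\ge(r+1)(s+1)$, then for each pair in $\mathcal C$, a basis fit with budgets $(s,rs)$ satisfies $\operatorname{Err}(\hat U)\le4\alpha_0^2rsn$ almost surely.*

### 3.2 The rate below the threshold

**Theorem 2.** *Let $C$ be rotation invariant and $m\ge c(r+s)\log(nd)$. For each pair in $\mathcal C$, with probability at least $1-c''/(nd)$, a constrained fit exists and every such fit satisfies*
$$\operatorname{Err}(\hat U)\le6\alpha_0^2rsn+c'\alpha_0^2nd\,\frac{s^2\log d}{m^2}\,\log(nd)\log(2s).$$

**Remark 1.** When both theorems apply, the second term dominates, and the two bounds differ by $O(\log(nd)\log(2s))$. In this range, the subspace bound implied by [13] can be improved by a factor of $s/m$ and no further, up to logarithms.

### 3.3 Results for thinned compression

**Theorem 3.** *Fix a pair in $\mathcal C$, and let $C$ be thinned Gaussian.*

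*(a) Let $\delta\in(0,1)$, $t=2+\log(3n/\delta)$, $\rho=1/s$ and $m\ge3r+2t$. With probability at least $1-\delta$, a basis fit with budgets $(t,2r+t-1)$ satisfies*
$$\operatorname{Err}(\hat U)\le24\,\alpha_0^2rsn\,t .$$

*(b) Suppose instead that $Y=(L^\star+S^\star)C+Z$, with $Z$ arbitrary. Let $t=\min\{s,30\log(nd)\}$, $\rho=t/s$ and $m\ge cr\log^2(nd)$. Let $(\hat P,\hat S)$ minimize $\|Y-P-SC\|_F^2$ to within $\alpha_0^2$, over $\operatorname{rank}(P)\le r$ and $\max_i\|S_{i*}\|_0\le2t$. With probability at least $1-3/(nd)$, the column span $\hat U$ of $\hat P$ satisfies*
$$\operatorname{Err}(\hat U)\le c'\big(\alpha_0^2rsn+\|Z\|_F^2\big).$$

**Remark 2.** Fix $n\ge2r$ and $m$ with $3r+2t\le m<(r+1)(s+1)$, where $t$ is as in (a), and let $d\to\infty$. The worst-case error grows linearly in $d$ for every rotation-invariant scheme, but stays bounded for the thinned scheme.

**Remark 3.** The separation survives small noise when $m$ is also as large as (b) requires. Theorem 1 remains true with independent $N(0,\sigma^2)$ noise added before compression, since an estimator could add that noise itself. In (b), this noise gives $\mathbb E\|Z\|_F^2=\sigma^2nd$.

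## 4 Discussion

Thinning gives up the entries of $S^\star$ in the discarded columns. If they are wanted, one can append an ordinary Gaussian block and apply [13] to it. Three questions remain open: the logarithmic gap in Remark 1, the smallest admissible exponent in $d\ge(4rs)^c$, and whether Theorems 2 and 3 can be matched in polynomial time.

## A Proofs of theorems

We write $M_{i*}$ and $M_{*j}$ for rows and columns, $\|M\|$ for the spectral norm, and TV for total variation distance. Other notation is local to each proof.

### A.1 Proof of Theorem 1

**Reductions.** Let $\omega=4rs$, and rescale $C$ to have i.i.d. $N(0,1)$ entries. Let $q\ge1$ be the smallest integer with $(q+1)(s+1)>m$, so that $q\le r$. Set
$$N=q+1,\qquad K=Ns,\qquad \psi=\min\Big\{\frac1{20},\frac{\log d}{80N}\Big\}.$$
Minimality of $q$ gives $N\le2\max\{1,m/s\}$. It therefore suffices to prove a lower bound of order $\alpha_0^2nd\psi/N$.

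An estimator may ignore columns of $C$ and $Y$, so we may increase $m$ to
$$m=(q+1)(s+1)-1=q+K .$$
Then $N\le m\le2K\le\omega$. For large $c$ we also have $\psi\ge1/(20N)$.

**Two factor models with the same covariance.** Split $[N]$ into halves, labeled $0$ and $1$, of sizes $\lceil N/2\rceil$ and $\lfloor N/2\rfloor$. Each has size at least $N/3$. Let $u_0,u_1$ be their indicator vectors, normalized to unit length, and let $\Pi=u_0u_0^\top+u_1u_1^\top$. For $b\in\{0,1\}$, let $\Psi_b$ be diagonal, equal to $4\psi$ on half $b$ and to $\psi$ on the other half. Define
$$\Gamma=I-\Pi+\psi\big(5\Pi+2u_0u_1^\top+2u_1u_0^\top\big),$$
$$\Sigma_b=\Gamma-\Psi_b=(I-\Psi_b)(I-\Pi)+\psi w_bw_b^\top,\qquad w_b=u_b+2u_{1-b}.$$
The following facts come from treating the range of $\Pi$ and its complement separately.

* $\Gamma$ has eigenvalues $3\psi$, $7\psi$ and $1$ (the last with multiplicity $N-2$).
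* $\Sigma_b$ has rank $q$. Its nonzero eigenvalues are $5\psi$ and $N-2$ numbers in $[1-4\psi,1]$.
* The kernel of $\Sigma_b$ is spanned by $a_b=(2u_b-u_{1-b})/\sqrt5$, whose entries have magnitude at least $1/\sqrt{5N}$.
* $\Sigma_b^{1/2}=(I-\Psi_b)^{1/2}(I-\Pi)+\sqrt{\psi/5}\,w_bw_b^\top$ has rows of $\ell_1$ norm at most $3$.
* $\Sigma_0+\Sigma_1\succeq\psi I$.

We will realize $\Sigma_b$ with the low-rank component and $\Psi_b$ with the sparse component.

**One block.** Fix $b$ and drop the subscript. Let the columns of $O\in\mathbb R^{N\times q}$ be an orthonormal basis of $a^\perp$. Assign each $j\in[K]$ to a row $i(j)\in[N]$, with $s$ indices per row. Draw $(\xi,\zeta)\in\mathbb R^q\times\mathbb R^K$ uniformly from $[-\omega^{-10},\omega^{-10}]^m$, and put
$$A=(I+a\xi^\top O^\top)\Sigma^{1/2},\qquad x_j=(1+\zeta_j)\sqrt{\Psi_{i(j)i(j)}/s}.$$
This perturbation has exactly $m$ parameters. It will make the law of the data absolutely continuous given $C$.

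Write $\Sigma'=AA^\top$, $\Psi'_J=\sum_{j\in J}x_j^2e_{i(j)}e_{i(j)}^\top$ and $\Gamma'=\Sigma'+\Psi'_{[K]}$. The matrix $A$ has rank $q$ and rows of $\ell_1$ norm at most $4$. Also,
$$\|\Sigma'-\Sigma\|+\|\Psi'_{[K]}-\Psi\|\le\psi\omega^{-5},\qquad \frac{\psi}{2s}\le x_j^2\le\frac{5\psi}s. \tag{2}$$

**The two priors.** Let $k=\lfloor r/q\rfloor$ and $p=\lfloor d/4\rfloor$. Take $k$ independent copies of the block. Let $\mathbf A$ be block diagonal, with the $k$ copies of $A$ followed by $I_{r-kq}$. It has size $r+k$ and rank $r$.

Let $V$ be $(r+k)\times d$, with independent rows of the form
$$v=p^{-1/2}(\cos\theta_1,\sin\theta_1,\dots,\cos\theta_p,\sin\theta_p,0,\dots,0), \tag{3}$$
where the angles are independent and uniform.

Among the columns after the first $2p$, reserve $kK$ disjoint groups of size $M=\lfloor d/\omega\rfloor$, one for each block and each $j\in[K]$. This is possible because $kK\le\omega/2$. Form the $(r+k)\times d$ matrix $S^\circ$ by placing each $x_j$ in row $i(j)$ of its block, in a uniformly random column of its group.

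Finally, let $R\in\{0,1\}^{n\times(r+k)}$ repeat each row $h=\lfloor n/(2r)\rfloor$ times and pad with zero rows, so that $R^\top R=hI$. Set
$$L^\star=\frac{\alpha_0\sqrt p}4R\mathbf AV,\qquad S^\star=\frac{\alpha_0\sqrt p}4RS^\circ .$$
For each $b$, this is a prior supported on $\mathcal C$ and independent of $C$. Observing $Y$ is equivalent to observing $\mathbf AVC+S^\circ C$.

**Indistinguishability.** First we replace $VC$ by an independent Gaussian matrix. The following lemma is a total variation version of a familiar fact about random projections [11].

**Lemma 1.** *If $v$ is as in (3) and $p\ge4m^2$, then $\mathbb E_C\operatorname{TV}\big(\operatorname{Law}(C^\top v\mid C),N(0,I_m)\big)\le2m/\sqrt p$.*

The replacement changes the joint law of $(C,Y)$ by at most $4rm/\sqrt p$. Afterwards the blocks are independent given $C$, and each has the form
$$Y^\circ=AG+\sum_{j=1}^Kx_je_{i(j)}X_j^\top. \tag{4}$$
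Here $G$ is an $N\times m$ standard Gaussian matrix, and $X_j$ is a row of $C$ chosen uniformly from group $j$. We next show that choosing $X_j$ from $M$ known vectors is almost the same as drawing it afresh. The next lemma is a form of soft covering [9, 19].

**Lemma 2.** *Let $X_1,\dots,X_K$ be independent, and let $Y^\circ$ have conditional density $f(y\mid X)$. Let $f_J$ be its conditional density given $X_J$, so that $f_\varnothing$ is its marginal density. Suppose that, for some $\gamma,\eta$ and some probability density $g$,*

*(i) $\mathbb E\int f_J^2/f_\varnothing\le\gamma^{|J|}$ for every nonempty proper $J\subset[K]$;*

*(ii) $\mathbb P\{f(Y^\circ\mid X)>\gamma^Kg(Y^\circ)\}\le\eta$.*

*Draw $M$ independent copies of each $X_j$. Let $\bar f$ be the average of $f(\cdot\mid X)$ over the $M^K$ ways to choose one copy for each $j$. Then*
$$\mathbb E\operatorname{TV}(\bar f,f_\varnothing)\le\eta+\tfrac12\sqrt{(1+\gamma/M)^K-1}.$$

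**Lemma 3.** *In (4), let the $X_j$ be i.i.d. $N(0,I_m)$. Let $g$ be the density of an $N\times m$ matrix with i.i.d. $N(0,\Gamma)$ columns. Then the hypotheses of Lemma 2 hold with $\eta=\omega^{-4}$ and $\gamma=\omega^{c_1}\sqrt d$, where $c_1$ is universal. Moreover, $\operatorname{TV}(f_\varnothing,g)\le\omega^{-4}$.*

If $c$ is large enough compared with $c_1$, these lemmas show that the conditional law of each block is within expected distance $3\omega^{-4}$ of $g$. The density $g$ does not depend on $b$, and neither do the remaining $r-kq$ rows. Let $\mathbb P_b$ be the joint law of $(C,Y)$ under prior $b$. Since $k\le\omega/4$ and $\omega\ge4$,
$$\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le6k\omega^{-4}+8rm/\sqrt p\le0.1. \tag{5}$$

**Combining everything.** We have $\mathbb E\|VV^\top-I\|_F^2\le2r^2/p$. Hence $VV^\top\succeq I/2$ with probability at least $0.95$.

Let $\boldsymbol\Sigma_b$ be block diagonal, with $k$ copies of $\Sigma_b$ followed by $I_{r-kq}$. On the event above, (2) gives
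$$\operatorname{Err}(\hat U)\ge\frac{\alpha_0^2p}{32}\,\ell_b(\hat U),\qquad \ell_b(\hat U)=\operatorname{tr}\Big[\mathcal P^\perp_{\hat U}R\Big(\boldsymbol\Sigma_b-\frac\psi4I\Big)R^\top\Big].$$
The matrix $RR^\top$ has $r+k$ eigenvalues equal to $h$, while $\dim\hat U\le r$. Since $\boldsymbol\Sigma_0+\boldsymbol\Sigma_1\succeq\psi I$, every $\hat U$ satisfies
$$\ell_0(\hat U)+\ell_1(\hat U)\ge\frac\psi2\operatorname{tr}\big[\mathcal P^\perp_{\hat U}RR^\top\big]\ge\frac{\psi hk}2 .$$
By (5), some $b$ has $\mathbb P_b\{\ell_b(\hat U)\ge\psi hk/4\}\ge0.45$. Under that prior, $\operatorname{Err}(\hat U)\ge\alpha_0^2p\psi hk/128$ with probability at least $0.4$. The same must hold for some fixed pair in $\mathcal C$. Since $hk\ge n/(8N)$, the theorem follows. ∎

### A.2 Proof of Theorem 2

**Background.** By [13, Lemma 2], the true pair $(P^\star,S^\star)$ is a constrained fit with probability at least $1-4/(nd)$. By [3, 10], with probability at least $1-c''/(nd)$ we also have $\|C\|\le4\sqrt d$ and
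$$\tfrac12\|x\|_2^2\le\|C^\top x\|_2^2\le2\|x\|_2^2\quad\text{for all $2s$-sparse }x. \tag{6}$$

Take any constrained fit, and set
$$\Delta=S^\star-\hat S,\qquad E=\mathcal P^\perp_{\hat U}(L^\star+\Delta).$$
Then $\Delta C=\hat P-P^\star$ and $EC=0$. The rows of $\Delta$ are $2s$-sparse and $\|\Delta CC^\top\|_\infty\le2\alpha$. Therefore
$$\tfrac12\|\Delta_{i*}\|_2^2\le\|C^\top\Delta_{i*}\|_2^2\le2\alpha\sqrt{2s}\,\|\Delta_{i*}\|_2,$$
which gives
$$\|\Delta\|_F^2\le32\alpha^2sn. \tag{7}$$

Let $\mathcal B(j,t)$ be the set of $j\times d$ matrices $W+\sum_{l=1}^ta_l\delta_l^\top$, where the rows of $W$ lie in the row space of $L^\star$, $a_l\in\mathbb R^j$, and each $\delta_l$ is $2s$-sparse.

**Ranks.**

**Lemma 4.** *If $j(r+t)+2st<jm$, then almost surely no $B\in\mathcal B(j,t)$ of rank $j$ satisfies $BC=0$.*

Suppose that $\Delta$ had $3r$ independent rows. Since $\operatorname{rank}(\Delta C)\le2r$, an $r$-dimensional subspace of their span would be annihilated by $C$. Lemma 4 with $(j,t)=(r,3r)$ excludes this, because $m>4r+6s$.

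Thus $\operatorname{rank}(\Delta)<3r$. Lemma 4 with $(j,t)=(s,3r)$ now gives $\operatorname{rank}(E)<s$, because $m>10r$. Also, $\Delta$ has at most $6rs$ nonzero columns, and outside them $E$ equals $\mathcal P^\perp_{\hat U}L^\star$. Hence
$$\operatorname{Err}(\hat U)\le6\alpha_0^2rsn+\|E\|_F^2. \tag{8}$$

**Singular values.** For $1\le j\le s$, let $t_j=\lfloor c_2jm/(s\log d)\rfloor$, where $c_2$ is a small universal constant. For large $c$ we have $1\le t_j\le d$. Let $\mathcal B_j$ consist of the members of $\mathcal B(j,t_j)$ that satisfy two conditions: each of the $t_j+1$ summands has Frobenius norm at most $2d$, and the sum is within Frobenius distance $\sqrt j/20$ of a matrix with orthonormal rows.

**Lemma 5.** *With probability at least $1-c''/(nd)$, we have $\|BC\|_F>\sqrt j/20$ for all $j\le s$ and all $B\in\mathcal B_j$.*

We claim that the singular values of $E$ satisfy
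$$\sigma_j^2\le1200\|\Delta\|_F^2/t_j. \tag{9}$$
Suppose that this fails for some $j\le s$. Let the columns of $F\in\mathbb R^{n\times j}$ be the top $j$ left singular vectors of $E$, each divided by its singular value. Then $B_0=F^\top E=F^\top L^\star+F^\top\Delta$ has orthonormal rows, and $B_0C=0$. Moreover,
$$w:=\sum_i\|F_{i*}\|_2\|\Delta_{i*}\|_2\le\frac{\sqrt j\,\|\Delta\|_F}{\sigma_j}\le\sqrt{\frac{jt_j}{1200}} .$$

We apply Maurey's sampling argument [17] to $F^\top\Delta=\sum_iF_{i*}\Delta_{i*}^\top$. Sample $t_j$ terms independently, with probabilities proportional to their norms, and rescale each to have norm $w/t_j$. Let $B$ be their sum plus $F^\top L^\star$. (If $w=0$, take $B=B_0$.) Then $\mathbb EB=B_0$, and (6) gives
$$\mathbb E\big[\|B-B_0\|_F^2+\|BC\|_F^2\big]\le3w^2/t_j\le j/400 .$$
All summands have norm at most $2d$, since $\|F^\top L^\star\|_F\le\sqrt j+w$. Some realization of $B$ therefore contradicts Lemma 5. This proves (9).

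Summing (9) over $j\le s$ gives $\|E\|_F^2\lesssim\|\Delta\|_F^2\,s\log(d)\log(2s)/m$. The theorem follows from (7) and (8). ∎

### A.3 Proofs of Proposition 1 and Theorem 3(a)

Fix a set $I^\star$ of at most $r$ rows that span the row space of $L^\star$.

**Lemma 6.** *Fix $\Omega\subset[d]$. Let the rows of $C$ be i.i.d. spherical Gaussian on $\Omega$ and zero elsewhere. Suppose that $S^\star D_\Omega$ has at most $t$ nonzeros in each row, and at most $t'$ in the rows $I^\star$. If $m\ge r+1+t+t'$, then a basis fit with budgets $(t,t')$ exists. Almost surely, for every such fit, $\hat U$ contains all but at most $4rt$ of the columns $L^\star_{*j}$, $j\in\Omega$.*

Proposition 1 is the case $\Omega=[d]$, $t=s$, $t'=rs$, since every column of $L^\star$ has squared norm at most $\alpha_0^2n$.

For Theorem 3(a), we must also control the discarded columns. We use a sampling-and-discarding bound in the spirit of [5].

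**Lemma 7.** *Let $b\ge0$, and let $u\ge1$ be an integer. With probability at least $1-2^{b+r}e^{-\rho u/4}$, every subspace that misses at most $b$ of the columns $L^\star_{*j}$, $j\in\Omega$, misses fewer than $u$ columns of $L^\star$.*

Let $X$ count the nonzeros of $S^\star D_\Omega$ in $l$ fixed rows. The columns are retained independently, but one column may contribute to several rows, so we handle the two budgets separately.

For a single row, $X$ is a sum of at most $s$ independent Bernoulli$(1/s)$ variables. Thus $\mathbb Ee^X\le e^2$, and all rows meet the budget $t$ except with probability $ne^{2-t}=\delta/3$.

For the rows $I^\star$, what matters is the number of distinct columns. **Accordingly, in the definition of a basis fit and in Lemma 6, the budget $t'$ is to be counted as the number of nonzero columns of the submatrix formed by those rows.** This relaxes the count stated in Section 2. It leaves Proposition 1 unchanged, and Lemma 6 is proved below with this count. The number of nonzero columns of $(S^\star D_\Omega)_{I^\star*}$ is a sum of at most $rs$ independent Bernoulli$(1/s)$ variables. It exceeds $t'=2r+t-1$ with probability at most $e^{2r-t'}\le\delta/3$.

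Now apply Lemma 6 conditionally on $\Omega$, noting that $r+1+t+t'=3r+2t$. Then apply Lemma 7 with $b=4rt$ and $u=\lceil4s(4rt+r+t)\rceil$. Its failure probability is at most $e^{-t}\le\delta/3$. So $\hat U$ misses at most $24rst$ columns of $L^\star$, which proves the bound. ∎

### A.4 Proof of Theorem 3(b)

**Three events.** Let $\tilde L=\rho^{-1/2}L^\star D_\Omega$, and let $\mathcal V$ be its row space. Each of the following holds with probability at least $1-1/(nd)$.

First, every row of $S^\star D_\Omega$ has at most $2t$ nonzeros. This follows from the Chernoff bound.

Second, $\|G^\top x\|_2\ge\|x\|_2/2$ whenever $x$ is the sum of a vector in $\mathcal V$ and a $20rt$-sparse vector. This follows from [10, Theorem II.13] and a union bound over supports, conditionally on $\Omega$.

Third, with $\Pi$ the projection onto the column span of $L^\star$,
$$L^\star L^{\star\top}\preceq2\tilde L\tilde L^\top+\alpha_0^2sn\,\Pi. \tag{10}$$
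This is a ridge sampling bound, as in [8], and is trivial if $\rho=1$. Otherwise, work on the range of $\Pi$ and let $H=L^\star L^{\star\top}+\alpha_0^2sn\Pi$. The matrix $H^{-1/2}\tilde L\tilde L^\top H^{-1/2}$ is a sum of independent positive semidefinite terms of norm at most $1/t$, and its mean is at most $I$. By matrix Bernstein [20], it is within $1/2$ of its mean except with probability $2ne^{-t/10}$. This gives (10).

**Selecting rows.** Put $Q=\mathcal P^\perp_{\hat U}$, $\Delta=\rho^{-1/2}(S^\star-\hat S)D_\Omega$ and $M=\tilde L+\Delta$. We may assume that $\hat S$ is supported on the columns $\Omega$, so the rows of $\Delta$ are $4t$-sparse. The pair $(L^\star C,S^\star D_\Omega)$ is feasible. Therefore
$$\|QMG\|_F\le\|MG-\hat P\|_F\le\epsilon:=2\|Z\|_F+\alpha_0 .$$

Let $U$ be an orthonormal basis of $\hat U$. We use the following case of dual-set sparsification [4, Lemma 3.6]. For any $b_1,\dots,b_n\ge0$, there is a diagonal $W$ with at most $4r$ nonzero entries such that $\sigma_{\min}(WU)\ge1/2$ and $\sum_iW_{ii}^2b_i\le\sum_ib_i$. Taking $b_i=\|(QMG)_{i*}\|_2^2+\epsilon^2/n$ gives
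$$\|WQMG\|_F^2\le2\epsilon^2,\qquad \|W\|_F^2\le2n .$$

Let $T=I-U(WU)^+W$. Then $TQ=T$, $QT=Q$, and $\|Tx\|_2\le\|x\|_2+2\|Wx\|_2$. Hence $\|TMG\|_F\le4\epsilon$. Each row of $TM$ combines at most $4r+1$ rows of $M$, so the second event gives $\|TM\|_F\le8\epsilon$.

**Combining everything.** Let $F=T\tilde L$. Its rows lie in $\mathcal V$, and its columns have squared norm at most $16\alpha_0^2n/\rho$. Let $J$ contain the nonzero columns of $W\Delta$, together with all $j$ such that $\|\mathcal P_{\mathcal V}e_j\|_2^2>1/(8t)$. Then $|J|\le16rt+8rt$.

Outside $J$, we have $TM=F+\Delta$. In each row, the at most $4t$ entries outside $J$ where $\Delta$ is nonzero carry at most half of that row's squared norm in $F$. Thus
$$\|F\|_F^2\le24rt\cdot\frac{16\alpha_0^2n}\rho+\frac12\|F\|_F^2+64\epsilon^2 .$$
Since $t/\rho=s$, we get $\|Q\tilde L\|_F^2\le\|F\|_F^2\lesssim\alpha_0^2rsn+\epsilon^2$. Finally, (10) gives $\operatorname{Err}(\hat U)\le2\|Q\tilde L\|_F^2+\alpha_0^2rsn$. ∎

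## B Proofs of lemmas

### B.1 Proof of Lemma 1 (projections of bounded vectors)

For $0<\tau<1$, let $f_\tau$ be the conditional density, given $C$, of $\sqrt\tau\,C^\top v+\sqrt{1-\tau}\,z$, where $z\sim N(0,I_m)$ is independent. Let $\phi$ be the standard Gaussian density, and let $v'$ be an independent copy of $v$. A Gaussian integral, followed by convexity in $\tau$, gives
$$\mathbb E\int\frac{f_\tau^2}\phi=\mathbb E(1-\tau\langle v,v'\rangle)^{-m}\le1-\tau+\tau\,\mathbb E(1-\langle v,v'\rangle)^{-m}.$$
The variable $1-\langle v,v'\rangle$ has the law of $p^{-1}\sum_l2\sin^2\vartheta_l$, with independent uniform angles. This is the conditional mean, given the angles, of $p^{-1}\sum_lR_l^2\sin^2\vartheta_l\sim\chi_p^2/p$, where the $R_l^2$ are independent $\chi_2^2$ variables. By Jensen's inequality,
$$\mathbb E(1-\langle v,v'\rangle)^{-m}\le\prod_{l=1}^m(1-2l/p)^{-1}\le e^{4m^2/p}.$$
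So $\mathbb E\operatorname{TV}(f_\tau,\phi)\le\frac12(e^{4m^2/p}-1)^{1/2}\le2m/\sqrt p$. Let $\tau\to1$, using Fatou's lemma and the lower semicontinuity of TV under weak convergence. ∎

### B.2 Proof of Lemma 2 (soft covering)

Split $f=\tilde f+f'$, where $\tilde f=f\,\mathbf 1\{f\le\gamma^Kg\}$. By (ii), $f'$ contributes at most $\eta$ to the expected total variation distance.

Let $\sigma^2(y)$ be the variance of the average of $\tilde f(y\mid\cdot)$ over the $M^K$ choices. The fraction of pairs of choices that agree exactly on $J$ is at most $M^{-|J|}$. The covariance of such a pair is zero if $J=\varnothing$. It is at most $\mathbb Ef_J^2$ if $J$ is a nonempty proper subset, and at most $\gamma^Kgf_\varnothing$ if $J=[K]$. By Cauchy–Schwarz,
$$\Big(\int\sigma\Big)^2\le\int\frac{\sigma^2}{f_\varnothing}\le\sum_{J\ne\varnothing}\Big(\frac\gamma M\Big)^{|J|}=\Big(1+\frac\gamma M\Big)^K-1 .$$
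The contribution of $\tilde f$ is at most $\frac12\int\sigma$. ∎

### B.3 Proof of Lemma 3 (information in one block)

**The marginal.** Given $(\xi,\zeta)$, the columns of $Y^\circ$ are i.i.d. $N(0,\Gamma')$. By (2),
$$\|\Gamma^{-1/2}\Gamma'\Gamma^{-1/2}-I\|\le\omega^{-5}. \tag{11}$$
Pinsker's inequality and convexity give $\operatorname{TV}(f_\varnothing,g)\le\sqrt{mN}\,\omega^{-5}\le\omega^{-4}$.

The kernel of $\Sigma'$ is spanned by $a'=a-O\xi$. Both $a'$ and $a'/\|a'\|_2$ have entries of magnitude at least $1/(3\sqrt N)$. By (2), the other eigenvalues of $\Sigma'$ are at least $\psi/2$.

**Condition (i).** Fix a nonempty proper $J$, and choose $j\notin J$. Let $y$ be a unit vector. Either its component orthogonal to $a'$ has norm at least $1/(10\sqrt N)$, or $|y_{i(j)}|\ge1/(5\sqrt N)$. Together with (2), this shows that
$$\Gamma'-\Psi'_J\succeq\Sigma'+x_j^2e_{i(j)}e_{i(j)}^\top\succeq\frac\psi{200K}I .$$
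Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $H_J=(\Psi_J')^{1/2}(\Gamma')^{-1}(\Psi'_J)^{1/2}$. Since $\Gamma'\preceq2I$, they lie in $[0,1-\beta]$, where $\beta=\psi/(400K)$. Note that $\log(1/\beta)\lesssim\log\omega$.

The map $(x,y)\mapsto x^2/y$ is jointly convex, so it suffices to bound $\mathbb E\int f_J^2/f_\varnothing$ with $(\xi,\zeta)$ fixed. Then $(X_J,Y^\circ)$ consists of $m$ i.i.d. Gaussian pairs with squared canonical correlations $\lambda_i$. For a scalar pair with squared correlation $\lambda$, the integral equals $1/(1-\lambda)$. The quantity to bound is therefore $\prod_i(1-\lambda_i)^{-m}$.

By (11), $(\Gamma')^{-1}\preceq2I+\Pi/\psi$. Hence
$$H_J\preceq2\Psi'_J+\psi^{-1}(\Psi_J')^{1/2}\Pi(\Psi_J')^{1/2}.$$
The first term has norm at most $10\psi\le1/2$ and trace at most $10\psi|J|/s$. The second has trace at most $15|J|/K$, because $\Pi_{ii}\le3/N$. By Weyl's inequality,
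$$\sum_i\lambda_i\le\frac{10\psi|J|}s+\frac{15|J|}K,\qquad \sum_i\Big(\lambda_i-\frac12\Big)_+\le\frac{15|J|}K .$$
On $[0,1-\beta]$ we have $-\log(1-\lambda)\le2\lambda+4\log(1/\beta)(\lambda-\frac12)_+$. Using $m\le2K$,
$$-m\sum_i\log(1-\lambda_i)\le|J|\big(40N\psi+O(\log\omega)\big).$$
Since $40N\psi\le\frac12\log d$, condition (i) follows.

**Existence of the density.** Let $E=\sum_jx_je_{i(j)}X_j^\top$ and $H=O^\top\Sigma^{1/2}G$. The columns of $H$ are i.i.d. $N(0,\Lambda)$, where $\Lambda=O^\top\Sigma O$. Write $\phi_\Lambda$ for the density of $H$. Since $AG=(O+a\xi^\top)H$,
$$Y_1:=O^\top Y^\circ=H+O^\top E,\qquad a^\top Y^\circ=\xi^\top Y_1+\sum_jz_jX_j^\top,$$
where $z_j=a'_{i(j)}x_j$.

For fixed $X$, the map $(H,\xi,\zeta)\mapsto Y^\circ$ is a composition of three maps.

1. $(H,\xi,\zeta)\mapsto(Y_1,\xi,\zeta)$ is bijective, with Jacobian $1$.
2. $(Y_1,\xi,\zeta)\mapsto(Y_1,\xi,z)$ is injective, with Jacobian $\prod_j|a'_{i(j)}|\sqrt{\Psi_{i(j)i(j)}/s}\ge\omega^{-O(m)}$.
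3. $(Y_1,\xi,z)\mapsto(Y_1,a^\top Y^\circ)$ is linear in $(\xi,z)$. Its matrix stacks the $q$ rows of $Y_1$ on the $K$ vectors $X_j^\top$, and is **square**, because $m=q+K$.

The rows of $O^\top E$ are combinations of the $X_j^\top$. So the last determinant has magnitude $(\det\Lambda)^{1/2}|\det\mathsf G|$, where $\mathsf G$ stacks $\Lambda^{-1/2}H$ on the $X_j^\top$. This is an $m\times m$ standard Gaussian matrix, and is almost surely invertible. Therefore $f$ exists for almost every $X$, and
$$f(Y^\circ\mid X)\le\omega^{O(m)}\,\phi_\Lambda(H)/|\det\mathsf G|. \tag{12}$$

**Condition (ii).** The quantity $|\det\mathsf G|$ is a product of $m$ distances from a row to the span of the preceding rows. Each is below $\omega^{-6}$ with probability at most $\omega^{-6}$. Thus $|\det\mathsf G|\ge\omega^{-6m}$, except with probability $\omega^{-5}$.

Next,
$$2\log\frac{\phi_\Lambda(H)}{g(Y^\circ)}=m\log(2\pi)+m\log\frac{\det\Gamma}{\det\Lambda}+\|\Gamma^{-1/2}Y^\circ\|_F^2-\|\Lambda^{-1/2}H\|_F^2 .$$
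Here $\det\Gamma=21\psi^2\le5\psi$ and $\det\Lambda\ge5\psi(1-4\psi)^N\ge5\psi e^{-5N\psi}$. By (11), the first squared norm is at most $(1+\omega^{-5})$ times a $\chi^2_{Nm}$ variable. The second is a $\chi^2_{(N-1)m}$ variable. Since $N\le m\le\omega$, the $\chi^2$ tail bounds of [14] show that their difference is $O(m\log\omega)$, except with probability $\omega^{-5}$.

Substituting into (12), with probability at least $1-\omega^{-4}$,
$$\log\frac{f(Y^\circ\mid X)}{g(Y^\circ)}\le\frac52N\psi m+O(m\log\omega)\le K\log\gamma,$$
provided that $c_1$ is large enough. ∎

### B.4 Proof of Lemma 4 (dimension count)

Fix one of the finitely many choices of supports. Then $B=B(\theta)$ is a polynomial in at most $j(r+t)+2st$ parameters. Where $B(\theta)$ has rank $j$, the derivative of $B(\theta)C$ with respect to $C$ is onto $\mathbb R^{j\times m}$. The pairs $(\theta,C)$ with $\operatorname{rank}B(\theta)=j$ and $B(\theta)C=0$ thus form a smooth manifold of dimension at most $j(r+t)+2st+dm-jm<dm$. Its projection onto the $C$ coordinate has Lebesgue measure zero. ∎

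### B.5 Proof of Lemma 5 (a net bound)

Enumerate the supports and discretize the $t_j+1$ bounded summands. This gives a $1/(80\sqrt d)$-net of $\mathcal B_j$, contained in $\mathcal B_j$, whose size has logarithm $O((jr+st_j)\log d)$. For small $c_2$ and large $c$, this is at most $jm/64$.

A fixed $B\in\mathcal B_j$ has at least $\lceil j/2\rceil$ singular values of size at least $1/2$, by Mirsky's inequality. So $4m\|BC\|_F^2$ dominates a $\chi^2$ variable with $\lceil j/2\rceil m$ degrees of freedom. By [14],
$$\mathbb P\{\|BC\|_F\le\sqrt j/10\}\le e^{-jm/32}.$$
Take a union bound over the net and over $j$. On the event $\|C\|\le4\sqrt d$, moving to the nearest net point changes $\|BC\|_F$ by at most $1/20$. ∎

### B.6 Proof of Lemma 6 (basis fits)

As specified in Section A.3, the budget $t'$ counts the nonzero columns of $\hat S_{I*}$. The choice $I=I^\star$, $\hat S=S^\star D_\Omega$ gives a fit.

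Take any fit, and let $D=L^\star+S^\star$. Each row of
$$\big[(D-\hat S)-A(D-\hat S)_{I*}\big]_{*\Omega}$$
is annihilated by $C_{\Omega*}$. It lies in the span of at most $r+1$ rows of $D_{*\Omega}$ and at most $t+t'$ coordinate vectors. There are finitely many such subspaces. Each has dimension at most $m$ and does not depend on the Gaussian entries, so $C_{\Omega*}$ is almost surely injective on all of them. The displayed matrix is therefore zero, and the columns of $(D-\hat S)_{*\Omega}$ lie in $\hat U$.

It follows that $\Delta=(S^\star-\hat S)_{*\Omega}=(D-\hat S)_{*\Omega}-L^\star_{*\Omega}$ has rank at most $2r$. Its rows are $2t$-sparse, so it has at most $4rt$ nonzero columns. Every other column of $L^\star_{*\Omega}$ lies in $\hat U$. ∎

### B.7 Proof of Lemma 7 (discarded columns)

Form $\Omega'$ by keeping each element of $\Omega$ independently with probability $1/2$. Suppose that the conclusion fails for some subspace. With conditional probability at least $2^{-b}$, the set $\Omega'$ avoids the columns that this subspace misses. In that case, at least $u$ columns of $L^\star$ lie outside the span of $L^\star_{*\Omega'}$.

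To bound the probability of this last event, scan the columns in order. Call a column a trial if it lies outside the span of the earlier columns indexed by $\Omega'$. Call a trial a success if it belongs to $\Omega'$. Given the past, each trial succeeds with probability $\rho/2$. There are at most $r$ successes, and every column outside the final span is a trial. The probability is therefore at most
$$\mathbb P\{\operatorname{Bin}(u,\rho/2)\le r\}\le2^r(1-\rho/4)^u\le2^re^{-\rho u/4}.$$
Multiplying by $2^b$ completes the proof. ∎
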